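# On the optimal regret of collaborative linear bandits under arbitrary unknown heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear bandits are often played by many agents at once, each with its own parameter drawn from a common population. The optimal regret of $m$ agents over $n$ rounds in dimension $d$ has been determined for an isotropic Gaussian population of known variance. This paper determines it for every covariance matrix, known or unknown, on the unit-ball action set and up to logarithmic factors.

Let $T_k$ be the variance outside the top $k$ principal directions. For $mn\ge d^2$, the minimax regret over populations whose covariance is bounded by a known matrix is
$$m+d\sqrt{mn}+\min_k\{km\sqrt n+mn\sqrt{T_k}\}.$$
If the matrix is unknown, the term $d\sqrt{\min(k,m)\,mn}$ must be added inside the minimum. There is therefore a fundamental gap between known and unknown heterogeneity, and its largest value is a factor $\tilde\Theta(d^{1/3})$. The whole gap is due to the eigenvectors: one polynomial-time algorithm, given only $d,m,n$, attains the optimal rate for every spectrum. Its guarantee follows from an oracle inequality that holds for arbitrary bounded parameters.

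## 1 Introduction

In a stochastic linear bandit, an agent repeatedly selects a vector and observes its inner product with an unknown parameter, corrupted by noise. A personalized service runs one such problem for each user. The users are neither identical nor unrelated, so the service must decide what to learn jointly and what to learn separately.

Huang, Zhou, Yang and Diggavi [1] model the parameters as independent draws from $\mathcal N(\mu,C)$. They find the minimax regret when $C=\sigma^2I$ is known. They leave open other population models, and ask whether ignorance of the heterogeneity causes a fundamental gap in regret. A population can vary widely in some directions and hardly at all in others, and those directions are rarely known. We therefore ask: **What is collaboration worth when neither the size nor the shape of the heterogeneity is known?**

The main difficulty is that an agent may have far fewer than $d$ rounds. It then cannot estimate its own parameter, or even its norm. The principal directions must be found collectively, and every measurement spent on them incurs regret.

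Our algorithm alternates between personal and collaborative learning. Agents optimize inside a shared subspace, then enlarge it by a power iteration carried out through small perturbations of their actions. A cheap audit of their own regret tells them when more dimensions are needed. For the matching lower bounds, we differentiate an expectation along rotations of the parameters.

### Our Contributions

- **Regret Characterization.** We determine the minimax regret for all $d\ge2$, $m$ and $n$, with known and with unknown covariance (Theorem 1). We treat general populations with a covariance bound, and also Gaussian populations with an exact covariance. The worst-case price of not knowing the covariance is $\tilde\Theta(d^{1/3})$ (Corollary 1).
- **Information-Theoretic Lower Bound.** The lower bounds hold for each spectrum separately, even if the policy is told the eigenvalues (Theorem 2).
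- **Optimal Algorithm.** Collaborative Personalized Power Iteration (CP-PI) competes with the best shared subspace of every dimension at once, for arbitrary bounded parameters (Theorem 3). For a prescribed dimension it does so with leading constant one (Theorem 4).

### 1.1 Related Work

Heterogeneous agents have been studied under a bound on pairwise distances [2] and under a known hierarchical prior [3]. Other work learns a prior or a subspace from tasks that arrive one after another [4, 5, 6]. Two lines of work are closest to ours.

The first is [1], whose interaction model we adopt. Its algorithm has one collaborative stage followed by one personal stage. On the ball it uses $C$ only through the largest eigenvalue, which must be known. Its three regimes are the isotropic case of Theorem 1.

The second assumes that the parameters lie in a common $k$-dimensional subspace. Yang et al. [7] prove the lower bound $\Omega(km\sqrt n+d\sqrt{kmn})$, so these two terms of our formula originate there. Yang et al. [8] match it on the ball for known $k$ and unit-norm parameters. Their analysis of concurrent tasks uses a well-conditioned parameter matrix. Hu et al. [9] allow general action sets, with $m\sqrt{dkn}$ in place of $km\sqrt n$. Cella et al. [10] handle unknown rank with random action sets. The recent bounds of [11] depend on the conditioning and on a lower bound on the norms. We assume neither low rank, good conditioning nor large norms.

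Several of our tools have precedents:

- The noisy power method is analyzed in [12] and applied to bandits in [13].
- Trace-power potentials with decreasing weights appear in robust statistics [14].
- A residual error can be estimated faster than it can be removed [15]. This was used for model selection in [16]. On general action sets, adapting to an unknown dimension has a price [17].
- The curvature of the ball is exploited in [18].
- Our Lemma 1 is a van Trees-type argument [19], suggested by the rotation construction in [1].

## 2 Problem Formulation

Let $d\ge2$ and let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^d$. In round $t\in[n]$, each agent $i\in[m]$ selects $x_{i,t}\in\mathcal B$ and observes
$$y_{i,t}=\langle x_{i,t},\theta_i\rangle+\xi_{i,t},$$
where the $\xi_{i,t}$ are independent $\mathcal N(0,1)$. A policy may randomize and may use all observations from earlier rounds.

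**Definition 1 (Joint regret).** The joint pseudo-regret is $\hat R=\sum_{i,t}(\|\theta_i\|-\langle x_{i,t},\theta_i\rangle)$. If the $\theta_i$ are i.i.d. from a population $G$, the joint Bayesian regret is $R(G)=\mathbb E\hat R$.

Fix a nonzero $C\succeq0$ with $\operatorname{tr}C\le1$. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_d$ and its eigenvectors by $e_j$. Put $V_k=\operatorname{span}(e_1,\dots,e_k)$ and $T_k=\sum_{j>k}\lambda_j$.

**Definition 2 (Population classes).**

- $\mathcal P(C)$ consists of all $G$ with $\operatorname{Cov}(G)\preceq C$ and $\mathbb E\,e^{\|\theta\|^2/8}\le2$. For this class, set $\tau_k=\sqrt{T_k}$.
- $\mathcal G(C)=\{\mathcal N(\mu,C):\mu\in\mathcal B\}$. For this class, assume $\lambda_1\le T_0/8$ and set $\tau_k=T_k/\sqrt{T_0}$.

The moment condition holds for every distribution on $\mathcal B$. It also holds for every Gaussian with mean in $\mathcal B$ and total variance at most one.

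**Notations.** Let $\Lambda=\log(2dmn)$. The symbols $\lesssim,\gtrsim,\asymp,\tilde O,\tilde\Theta$ hide absolute constants and fixed powers of $\Lambda$. The letter $c$ denotes a positive absolute constant that may change between uses. We write $P_U$ and $P_U^\perp$ for the projections onto $U$ and $U^\perp$, and $\wedge,\vee$ for minimum and maximum. Let $\operatorname{dir}(w)=w/\|w\|$, with $\operatorname{dir}(0)=0$.

We use two standard facts.

- **(F1)** A centered Gaussian vector $Y$ satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. By Paley–Zygmund, $\|Y\|^2\ge\frac14\mathbb E\|Y\|^2$ with probability at least $3/16$.
- **(F2)** A matrix with $k$ independent $\mathcal N(0,\Sigma)$ columns has expected operator norm at most $\sqrt{\operatorname{tr}\Sigma}+\sqrt{k\|\Sigma\|}$ [20, Proposition 10.1].

## 3 Main Results & Technical Overview

### 3.1 Algorithm Overview: Collaborative Personalized Power Iteration

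CP-PI tries ranks $k=0,1,2,4,\dots$, and for each rank it runs phases of increasing accuracy. At rank zero the agents learn one common action. At positive rank they maintain a shared subspace and personalize within it.

On the ball, a perturbation of size $\alpha$ gives a signal of order $\alpha$ but loses only a fraction $\alpha^2$ of the reward. Each agent chooses the largest perturbation it can afford. Together the agents can then multiply vectors by a weighted second-moment matrix of their unexplained components, and power iteration supplies new directions. Each phase ends with an audit, and a failed audit increases the rank.

### 3.2 Main Results: Minimax-optimal Regret Bounds

**Definition 3 (Minimax regrets).** For $\mathcal F\in\{\mathcal P,\mathcal G\}$, let
$$\overline R^{\rm kn}=\inf_\pi\sup_{G\in\mathcal F(C)}R(G),\qquad \overline R^{\rm un}=\inf_\pi\ \sup_{O\text{ orthogonal}}\ \sup_{G\in\mathcal F(OCO^\top)}R(G).$$

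**Theorem 1 (The benefit of collaboration for every covariance).** Let $H=m+\min\{mn,d\sqrt{mn}\}$. For both classes, $\overline R^{\rm kn}\asymp\Phi^{\rm kn}$ and $\overline R^{\rm un}\asymp\Phi^{\rm un}$, where:

| Covariance | Minimax regret |
|---|---|
| Known | $\Phi^{\rm kn}=H+\min_{0\le k\le d}\{km\sqrt n+mn\tau_k\}$ |
| Unknown | $\Phi^{\rm un}=H+\min_{0\le k\le d}\{km\sqrt n+d\sqrt{(k\wedge m)mn}+mn\tau_k\}$ |

A single polynomial-time policy, depending only on $d,m,n$, attains $\tilde O(\Phi^{\rm un})$ for every $C$ and both classes.

**Regret Characterization.** Each term has its own source:

- $H$ pays for learning the population mean.
- $km\sqrt n$ pays for personalizing $k$ directions.
- $mn\tau_k$ is lost by ignoring the remaining directions.
- $d\sqrt{(k\wedge m)mn}$ pays for discovering which directions to personalize.

For $C=\sigma^2I$, we have $\tau_k\ge\tau_0/2$ when $k\le d/2$. Both rates are then of order $H+\min\{mn\sigma\sqrt d,\ dm\sqrt n\}$, which gives the three regimes of [1]. Other spectra give new exponents. For example, take the class $\mathcal P$ with $\lambda_j=1/(2j^2)$, $m\ge d^2$ and $n\le d^3$. The regret per agent is then $\tilde\Theta(n^{5/6})$, with no polynomial dependence on $d$.

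**Corollary 1 (The price of unknown heterogeneity).** For both classes, $\overline R^{\rm un}\lesssim d^{1/3}\overline R^{\rm kn}$. For each $d\ge27$ there are $C,m,n$ with $\overline R^{\rm un}\gtrsim d^{1/3}\overline R^{\rm kn}$. If $m\ge d^2$, then $\overline R^{\rm un}\asymp\overline R^{\rm kn}$.

*Proof.* If $mn<d^2$, both rates are of order $mn$. Otherwise let $k$ attain the minimum in $\Phi^{\rm kn}$. We may assume $k\ge1$, and put $j=k\wedge m$. The extra term $d\sqrt{jmn}$ is at most $\sqrt j\,H$, and also at most $(d/j)\,km\sqrt n$. Since $\min\{\sqrt j,d/j\}\le d^{1/3}$, the first claim follows. If $m\ge d^2$, the extra term is at most $km\sqrt n$, which gives the last claim.

For the second claim take $m=\lceil d^{2/3}\rceil$, $n=d^2$ and $C=P_{V_m}/m$. The choice $k=m$ gives $\Phi^{\rm kn}=O(d^{4/3}\sqrt n)$. Since $\tau_k\ge1/2$ for $k\le m/2$, we get $\Phi^{\rm un}\ge dm\sqrt n/2\ge d^{5/3}\sqrt n/2$. ∎

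**Remark 1 (Individual regret).** CP-PI treats the agents symmetrically, so each has Bayesian regret $R(G)/m$.

**Remark 2 (Assumptions).** In the isotropic case, $\operatorname{tr}C\le1$ means $\sigma\le d^{-1/2}$. For larger $\sigma$, the condition $n\ge d^2$ of [1] already places the problem in the regime where independent learning is optimal. The condition $\lambda_1\le T_0/8$ concerns only the class $\mathcal G$.

## 4 Information-Theoretic Lower Bound

**Theorem 2.** For both classes, $\overline R^{\rm kn}\gtrsim\Phi^{\rm kn}$ and $\overline R^{\rm un}\gtrsim\Phi^{\rm un}$.

The proof applies the next lemma to three rotations: of one agent's parameter, of the population mean, and of the population covariance. A rotation can be detected only through the deviation of the actions from the optimal ones, and that deviation incurs regret.

**Lemma 1.** Fix nonzero vectors $\vartheta_1,\dots,\vartheta_m$ and a subspace $W$ of dimension $p\ge2$ that is not orthogonal to all of them. Let $\theta_i=O\vartheta_i$, where $O$ is Haar distributed among the orthogonal maps fixing $W^\perp$ pointwise. Put
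$$z_i=P_W\theta_i,\qquad S=\sum_i\frac{z_iz_i^\top}{\|\theta_i\|},\qquad\omega=\max_i\frac{\|z_i\|^2}{\|\theta_i\|}.$$
The numbers $\omega$, $\operatorname{tr}S$ and $\|S\|$ do not depend on $O$, and every policy satisfies
$$\mathbb E\hat R\ge\frac{\operatorname{tr}S}{8}\min\Big\{n,\ (p-1)\sqrt{\frac n{\omega\|S\|}}\Big\}.$$

## 5 Proof of Theorem 2

### 5.1 Proof of Lemma 1

Let $R=\mathbb E\hat R$ and $h_{i,t}=x_{i,t}-\operatorname{dir}(\theta_i)$. Expanding the square gives
$$\|\theta_i\|\,\|h_{i,t}\|^2\le2(\|\theta_i\|-\langle x_{i,t},\theta_i\rangle).\tag{1}$$
Take an orthonormal basis $(u_a)$ of $W$. For $a<b$, define
$$E_{ab}=u_au_b^\top-u_bu_a^\top,\qquad F_{ab}=\sum_{i,t}\langle x_{i,t},E_{ab}\theta_i\rangle,\qquad G_{ab}=\sum_{i,t}\xi_{i,t}\langle x_{i,t},E_{ab}\theta_i\rangle.$$
Applying $\exp(sE_{ab})$ to all parameters preserves their joint law, so it preserves $\mathbb EF_{ab}$. Differentiate at $s=0$, which is allowed because the actions are bounded and the noise is Gaussian. The derivative of the likelihood ratio is $G_{ab}$, so
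$$\mathbb E\sum_{i,t}\langle x_{i,t},E_{ab}^2\theta_i\rangle+\mathbb E[F_{ab}G_{ab}]=0.$$
Since $\sum_{a<b}E_{ab}^2=-(p-1)P_W$, we obtain
$$(p-1)\,\mathbb E\sum_{i,t}\langle x_{i,t},z_i\rangle=\mathbb E\sum_{a<b}F_{ab}G_{ab}.\tag{2}$$

By antisymmetry, $\langle x_{i,t},E_{ab}\theta_i\rangle=\langle h_{i,t},E_{ab}z_i\rangle$. Every matrix $M$ satisfies $\sum_{a<b}(M_{ab}-M_{ba})^2\le2\|M\|_F^2$. Together with (1), this gives
$$\mathbb E\sum_{a<b}G_{ab}^2\le2\,\mathbb E\sum_{i,t}\|h_{i,t}\|^2\|z_i\|^2\le4\omega R,$$
$$\mathbb E\sum_{a<b}F_{ab}^2\le2\,\mathbb E\Big\|\sum_{i,t}h_{i,t}z_i^\top\Big\|_F^2\le2n\|S\|\,\mathbb E\sum_{i,t}\|\theta_i\|\|h_{i,t}\|^2\le4n\|S\|R.$$
So the right side of (2) is at most $4R\sqrt{n\omega\|S\|}$.

By (1) and Cauchy–Schwarz, the expectation on the left of (2) is at least $n\operatorname{tr}S-\sqrt{2Rn\operatorname{tr}S}$. If $R\le n\operatorname{tr}S/8$, this is at least $n\operatorname{tr}S/2$, and the lemma follows. ∎

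### 5.2 The cost of personalization

For $\mathcal P$, put $\sigma_K=\sqrt{K\lambda_K}$ and call every $K\in[d]$ admissible. For $\mathcal G$, put $\sigma_K=K\lambda_K/\sqrt{T_0}$ and call $3\le K\le d$ admissible.

**Lemma 2.** Let $0=\psi_0\le\psi_1\le\dots\le\psi_d$, and let $M$ be the maximum of $\min\{\psi_K,mn\sigma_K\}$ over admissible $K$. Then $\min_k\{\psi_k+mn\tau_k\}\lesssim M$.

*Proof.* Take the largest $k$ with $\psi_k\le M$. Every admissible $K>k$ has $mn\sigma_K\le M$. Solve for $\lambda_K$ and sum, using $\sum_{K\le d}1/K\le1+\log d$. This gives $mn\tau_k\lesssim M$. For $\mathcal G$ we also use $T_k\le\frac43T_{k\vee2}$, which follows from $\lambda_1\le T_0/8$. ∎

We claim that, for admissible $K$,
$$\overline R^{\rm kn}\gtrsim\min\{Km\sqrt n,\ mn\sigma_K\}.\tag{3}$$
Reveal the population to the policy. Each agent could then simulate all the others, so it suffices to treat $m=1$. In that case Lemma 1 gives the bound $\frac18\min\{n\omega,(p-1)\sqrt n\}$.

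*Class $\mathcal P$, $K\ge2$.* Use $\mathcal N(0,\lambda_KP_{V_K})$, condition on $\|\theta\|$ and take $W=V_K$. Then $\omega=\|\theta\|$, and (F1) gives (3).

*Class $\mathcal P$, $K=1$.* Use $\mathcal N(0,\lambda P_{V_1})$ with $\lambda=\lambda_1\wedge n^{-1}$. Given $r=\|\theta\|$, the laws of the history under the two signs have KL divergence at most $2nr^2$. The regret is at least $nr(1-\mathrm{TV})$, and the Bretagnolle–Huber inequality gives $1-\mathrm{TV}\ge\frac12e^{-2nr^2}$. Averaging over $r$ gives regret at least $cn\sqrt\lambda$.

*Class $\mathcal G$.* Take $\mu=0$ and write $\theta=\theta'+\theta''$, with independent Gaussian summands and $\theta''\sim\mathcal N(0,\lambda_KP_{V_K})$. Choose $W\subseteq V_K$ of dimension $K-1$ orthogonal to $\theta'$. Condition on $\theta'$, $P_W^\perp\theta''$ and $\|P_W\theta''\|$. Lemma 1 applies with $\omega=\|P_W\theta''\|^2/\|\theta\|$. By (F1) and Markov's inequality for $\|\theta\|^2$, we have $\omega\ge(K-1)\lambda_K/(16\sqrt{T_0})$ with probability at least $1/8$.

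This proves (3), and Lemma 2 yields
$$\overline R^{\rm kn}\gtrsim\min_k\{km\sqrt n+mn\tau_k\}.\tag{4}$$

### 5.3 The cost of the mean

A mean $\mu=\pm e_1$ with a random sign forces regret at least $m$ in the first round. Let $H'=\min\{mn,d\sqrt{mn}\}$. For $\mathcal P$, Lemma 1 with $\vartheta_i=e_1$ and $W=\mathbb R^d$ gives $\overline R^{\rm kn}\ge cH'$.

For $\mathcal G$, note that $d\ge8$. Let $j=\lfloor d/2\rfloor$ and $W=V_j^\perp$, and draw $\mu$ uniformly from the unit sphere of $W$. Write $\theta_i=\tilde\theta_i+v_i$, where $v_i=P_W(\theta_i-\mu)$. A policy for the $\theta_i$ yields a policy for the $\tilde\theta_i$, by simulating the independent vectors $v_i$.

Apply Lemma 1 to the $\tilde\theta_i$, conditionally on their components in $V_j$. Here $\|\tilde\theta_i\|\ge1$, so $\omega\le1$ and $\operatorname{tr}S=\|S\|=\sum_i\|\tilde\theta_i\|^{-1}\le m$. Jensen's inequality gives $\mathbb E\operatorname{tr}S\ge m/\sqrt2$. The regret on the $\tilde\theta_i$ is therefore at least $cH'$.

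Let $r$ and $\tilde r$ be the regrets of an action $x$ for $\theta_i$ and $\tilde\theta_i$. Convexity of the norm and (1) give
$$r\ge\tilde r+\langle\operatorname{dir}(\tilde\theta_i)-x,v_i\rangle\ge\tilde r-\sqrt{2\tilde r}\,\|v_i\|\ge\tilde r/2-\|v_i\|^2.$$
Hence $\overline R^{\rm kn}\ge cH'-mnT_j$. This suffices unless $mnT_j\ge cH'/2$. In that case, since $\tau_k\ge T_k$, the right side of (4) is at least $\min\{dm\sqrt n/2,\ mnT_j\}\gtrsim H'$.

We conclude that $\overline R^{\rm kn}\gtrsim\Phi^{\rm kn}$ for both classes.

### 5.4 The cost of the eigenvectors

We have $\overline R^{\rm un}\ge\overline R^{\rm kn}$. If $d<8\log(100m)$, then $\Phi^{\rm un}\lesssim\Phi^{\rm kn}$ and there is nothing more to prove. Assume $d\ge8\log(100m)$.

**Lemma 3.** Let $C$ be any covariance of trace at most one. Let $k\le d/2$ satisfy $T_k>0$, and put $r_k=T_k/\lambda_{k+1}$. For every policy there is an orthogonal $O$ such that $G=\mathcal N(\sqrt{T_0}\,e_d,\ OCO^\top)$ satisfies
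$$R(G)\gtrsim\min\big\{mnT_k/\sqrt{T_0},\ d\sqrt{(r_k\wedge m)mn}\big\}.$$

*Proof.* Draw $\vartheta_i\sim\mathcal N(\sqrt{T_0}\,e_d,C)$ and let $W=\operatorname{span}(e_{k+1},\dots,e_{d-1})$. Then $\dim W-1\ge d/4$, and the variance in $W$ lies in $[T_k/2,T_k]$. Each of the following has probability at least $0.99$:

- All $\|\vartheta_i\|\ge\sqrt{T_0}/2$, because $\lambda_d\le T_0/d$.
- All $\|\vartheta_i\|^2\lesssim T_0$ and all $\|P_W\vartheta_i\|^2\lesssim T_k$, by Gaussian tail bounds.
- $\|\sum_iP_W\vartheta_i\vartheta_i^\top P_W\|\lesssim T_k+m\lambda_{k+1}$, by (F2).

By (F1), $\sum_i\|P_W\vartheta_i\|^2\ge mT_k/8$ with probability at least $3/16$. Put $s=T_k/\sqrt{T_0}$. With probability at least $1/8$ we then have
$$\operatorname{tr}S\gtrsim ms,\qquad\omega\lesssim s,\qquad\|S\|\lesssim s(1+m/r_k).$$
Apply Lemma 1 conditionally on the $\vartheta_i$. Given $O$, the vectors $O\vartheta_i$ are i.i.d. from the stated population. ∎

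Now let $\psi_k=km\sqrt n+d\sqrt{(k\wedge m)mn}$.

*Class $\mathcal P$.* Apply Lemma 3 to the covariance $\lambda_KP_{V_K}\preceq C$, with $k=0$. Together with (3), this gives $\overline R^{\rm un}\gtrsim\min\{\psi_K,mn\sigma_K\}$ for all $K$. Lemma 2 finishes this case.

*Class $\mathcal G$.* Let $K<d$ be the largest index with $mn\tau_K\ge\psi_K$. Then $\Phi^{\rm un}-H\le\min\{mn\tau_0,2\psi_{K+1}\}$. If $K=0$, this is at most $2\Phi^{\rm kn}$.

If $K\ge1$, then $\psi_{K+1}\le2\psi_K$ and $Km\sqrt n\le\Phi^{\rm kn}$. It remains to show $\overline R^{\rm un}\gtrsim d\sqrt{(K\wedge m)mn}$. We have
$$\prod_{k<K}(1-1/r_k)=T_K/T_0\ge\tau_K\ge1/(mn).$$
Thus $\sum_{k<K}1/r_k\le\Lambda$, and some $k<K/2$ has $r_k\ge K/(2\Lambda)$. Since $mn\tau_k\ge\psi_K$, Lemma 3 with this $k$ completes the proof of Theorem 2. ∎

## 6 Algorithm: Collaborative Personalized Power Iteration

Until Section 7.4, the parameters are arbitrary fixed points of $\mathcal B$. The noise need only be independent and centered, with variance at most one. The algorithm uses three operations.

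**Probe.** Take an *anchor* $x$ with $\|x\|\in\{0,1\}$, an amplitude $\alpha\in(0,1]$ and a direction $u\in\mathcal B$. Put $u'=u-\langle u,x\rangle x$. The agent plays
$$\sqrt{1-\alpha^2}\,x+\alpha u',\qquad\sqrt{1-\alpha^2}\,x-\alpha u',\qquad x,$$
and combines the three rewards into $Y=\frac12(y_1-y_2)+\alpha\langle u,x\rangle y_3$. Then $Y$ has mean $\alpha\langle u,\theta\rangle$ and variance at most $2$. The three actions average to $(1-\alpha')x$, where $\alpha'\in[0,\alpha^2]$ depends only on $\alpha$.

**Scan.** To scan a $p$-dimensional subspace $W$, the agent probes a uniformly random unit vector $u\in W$ and returns $Z=pYu$. Then $\mathbb EZ=\alpha P_W\theta$ and $\mathbb EZZ^\top\preceq3pP_W$.

**Robust estimate.** Given an unbiased estimator with mean squared error $s^2$, we obtain error at most $s/10$ by the usual median device (see [21]). Average independent copies in groups of $3600$, using $O(\Lambda)$ groups. Return the average that is the center of the smallest ball containing more than half of the averages.

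By the Chebyshev and Hoeffding inequalities, more than half of the averages are within $s/30$ of the target, except with probability $(2dmn)^{-c}$ for any desired $c$. The output is then within $s/10$ of the target.

Set
$$D_0=d^2/m,\qquad D_k=k^2+d^2k/m\quad(k\ge1),$$
$$\zeta=10^{-9},\qquad L=\lceil2\log(d/\zeta)\rceil,\qquad\eta=\zeta/(4L),\qquad J=\lceil c\Lambda^2\rceil,$$
with $c$ sufficiently large. We have not optimized constants or logarithms.

**Algorithm 1: CP-PI** (stopped after $n$ rounds).

1. Set $k=0$.
2. Set $U=\{0\}$. For $\varepsilon=1,\frac12,\frac14,\dots$, run the following *phase*, with $\kappa=\varepsilon\sqrt{D_k/D_{k\vee1}}$.
   - If $k=0$, set every $w_i$ to the output of Solve$([m],\mathbb R^d,\kappa)$.
   - If $k\ge1$, obtain a new $U$ and estimates $w_i$ from Grow$(U,k,\varepsilon)$.
   - Run Audit. If it rejects, set $k\leftarrow\min\{(2k)\vee1,d,m\}$ and restart step 2.

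**Algorithm 2: Solve$(\mathcal I,W,\kappa)$**, for a group $\mathcal I$ of $g$ agents and a subspace $W$ of dimension $p$.

1. Set $w=0$, and return it if $p=0$. Let $j$ be the least integer with $2^j\kappa\ge2$.
2. For $h=2^j\kappa,\dots,2\kappa,\kappa$:
   - Use anchor $\operatorname{dir}(w)$ and $\alpha^2=h/(\|w\|+2h)$.
   - Each agent in $\mathcal I$ scans $W$ a total of $\lceil2p^2/(gh^2)\rceil$ times. Average all scans and divide by $\alpha$.
   - Replace $w$ by the robust version of this estimator.
3. Return $w$.

**Algorithm 3: Grow$(U,k,\varepsilon)$.** Let $N=\lceil4D_k/(\eta k\varepsilon^2)\rceil$ and $\gamma=k/(m\varepsilon^2)$. In parallel, each agent computes $w_i=\text{Solve}(\{i\},U,\varepsilon)$ and sets $\beta_i=\|w_i\|+\varepsilon$. Then repeat the following *stage* $J$ times.

1. Draw $q^1,\dots,q^k$ independently from $\mathcal N(0,I_d)$. Agent $i$ uses anchor $\operatorname{dir}(w_i)$ and $\alpha_i^2=\varepsilon/\beta_i$.
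2. Repeat $L$ times:
   - Agent $i$ probes each direction $P_U^\perp q^j/\|q^j\|$ a total of $N$ times. Let $s_{ij}$ be $\|q^j\|$ times the average.
   - Agent $i$ scans $\mathbb R^d$ a total of $kN$ times. Let $\hat z_i$ be the average, projected onto $U^\perp$.
   - Update $q^j\leftarrow q^j+\gamma\sum_is_{ij}\hat z_i$ for each $j$.
3. Set $U\leftarrow U+\operatorname{span}(q^1,\dots,q^k)$. Recompute $w_i=\text{Solve}(\{i\},U,\varepsilon)$, and set $\beta_i\leftarrow\max\{\beta_i,\|w_i\|+\varepsilon\}$.

**Algorithm 4: Audit.** This routine estimates
$$\Gamma=\frac1m\sum_i\frac{\|\theta_i-w_i\|^2}{\|w_i\|+\varepsilon}.$$

1. Agent $i$ uses anchor $\operatorname{dir}(w_i)$ and $\alpha_i^2=\kappa/(\|w_i\|+\varepsilon)$. It draws a uniform unit vector $u_i\in\mathbb R^d$ and probes it in two batches of size $\lceil D_k/\kappa^2\rceil$.
2. Let $Y_i,Y_i'$ be the two batch averages, each minus $\alpha_i\langle u_i,w_i\rangle$.
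3. Let $\hat\Gamma$ be the robust version of $\frac d{m\kappa}\sum_iY_iY_i'$. Accept if $\hat\Gamma\le14\varepsilon$.

To state the guarantees, define
$$\ell_i(V)=\|\theta_i\|-\|P_V\theta_i\|,\qquad\ell(V)=\frac1m\sum_i\ell_i(V).$$
Thus $\ell_i(V)$ is what agent $i$ loses per round by playing optimally within $V$. With $\bar\theta=\frac1m\sum_i\theta_i$, let
$$\mathcal E_0^2=\frac1m\sum_i\|\theta_i-\bar\theta\|^2,\qquad\mathcal E_k^2=\min_{\dim V\le k}\frac1m\sum_i\ell_i(V)^2\quad(k\ge1).$$
The sequence $\mathcal E_k$ is nonincreasing, and $\mathcal E_{d\wedge m}=0$.

**Theorem 3.** For all $\theta_1,\dots,\theta_m\in\mathcal B$, with probability at least $1-1/(mn)$, CP-PI satisfies
$$\hat R\lesssim\min_{0\le k\le d\wedge m}\big\{m+km\sqrt n+d\sqrt{(k+1)mn}+mn\,\mathcal E_k\big\}.$$

**Theorem 4.** Fix $1\le k\le d\wedge m$ and run step 2 of CP-PI without audits. For all $\theta_1,\dots,\theta_m\in\mathcal B$, with probability at least $1-1/(mn)$,
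$$\sum_{i,t}\langle x_{i,t},\theta_i\rangle\ \ge\ n\max_{\dim V\le k}\sum_i\|P_V\theta_i\|-\tilde O\big(km\sqrt n+d\sqrt{kmn}\big).$$

The main obstacle in both proofs is that a few agents with large unexplained components can dominate the power iteration while contributing little regret. We show that the weights $1/\beta_i$ of such agents then halve. One potential accounts both for this and for the removal of large eigenvalues.

## 7 Regret Analysis for CP-PI

A phase lasts at least $D_{k\vee1}/\varepsilon^2$ rounds. If a phase with $\varepsilon<1$ starts within the horizon, its predecessor has finished, so
$$1/\varepsilon\le2\sqrt{n/D_{k\vee1}}.\tag{5}$$
Each rank therefore has $O(\Lambda)$ phases, $\log(1/\kappa)=O(\Lambda)$, and $\dim U\lesssim k$. For the analysis we let the last phase run to completion. Cutting off a probe at the horizon costs $O(1)$ per agent.

The *good event* requires that every robust estimate meets its guarantee, and that every call of Grow has at least $J/30$ lucky stages, as defined in Section 7.2. There are $\tilde O(mn)$ such requirements. Each fails with probability at most $(2dmn)^{-c}$, for $c$ as large as we wish. So the good event has probability at least $1-1/(mn)$.

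### 7.1 Learning within a subspace

For all $\theta,w\in\mathbb R^d$ and $\varepsilon>0$,
$$\|\theta\|-\langle\operatorname{dir}(w),\theta\rangle\le\frac{\|\theta-w\|^2}{\|w\|+\varepsilon}+2\varepsilon.\tag{6}$$
To see this, call the left side $a$ and put $e=\|\theta-w\|$. Expanding $e^2$ gives $2\|w\|a\le e^2$, which settles the case $\|w\|\ge\varepsilon$. Otherwise use $a\le2e\le e^2/(2\varepsilon)+2\varepsilon$.

**Lemma 4.** Let $\vartheta=P_W\frac1g\sum_{i\in\mathcal I}\theta_i$ and $r=\|\vartheta\|$. Solve takes $\tilde O(1+p^2/(g\kappa^2))$ rounds. On the good event its output satisfies
$$\|w-\vartheta\|^2\le\frac{\kappa(r+\kappa)}{16},\qquad\frac34\le\frac{\|w\|+\kappa}{r+\kappa}\le\frac54,\qquad\langle\operatorname{dir}(w),\vartheta\rangle\ge r-3\kappa.\tag{7}$$
Over its first $t$ rounds, the total mean reward per agent is at least $tr-\tilde O(1+p^2/(g\kappa))$.

*Proof.* The first inequality in (7) implies the second, and then the third by (6). We prove the first by induction over the levels $h$. The initial value $w=0$ satisfies it at level $2^{j+1}\kappa\ge4$.

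Suppose that (7) holds at level $2h$. The estimator at level $h$ is unbiased, with mean squared error at most
$$\frac{3h^2}{2\alpha^2}=\frac32h(\|w\|+2h)\le4h(r+h).$$
Its robust version therefore satisfies (7) at level $h$.

Level $h$ takes $\tilde O(1+p^2/(gh^2))$ rounds. Over each probe, the average mean reward per agent and round is at least $r-6h-\alpha^2r\ge r-8h$. Summing over the levels proves the lemma. ∎

### 7.2 Growing the subspace

Condition on the state at the start of a stage. Put $b_i=\|P_U\theta_i\|$ and $z_i=P_U^\perp\theta_i$. Since $b_i$ never decreases within a call, (7) shows that on the good event
$$\tfrac34(b_i+\varepsilon)\le\beta_i\le\tfrac54(b_i+\varepsilon).\tag{8}$$
Define
$$a_i=\sqrt\gamma\,\alpha_iz_i,\qquad A=\sum_ia_ia_i^\top=\frac k{m\varepsilon}\sum_i\frac{z_iz_i^\top}{\beta_i},\qquad B=I+A.$$
We first show that the noisy iteration tracks powers of $B$. No eigenvalue gap is needed.

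**Lemma 5.** The successive values $q_0,\dots,q_L$ of each $q^j$ satisfy $\mathbb E\|q_L-B^Lq_0\|^2\le\zeta\operatorname{tr}B^{2L}$.

*Proof.* Condition on the past, with $q_t=q$. The variables $s_{ij}$ and $\hat z_i$ are independent of each other and across agents. Their means are $\alpha_i\langle z_i,q\rangle$ and $\alpha_iz_i$. Also $\operatorname{Var}s_{ij}\le2\|q\|^2/N$ and $\operatorname{Cov}\hat z_i\preceq\frac{3d}{kN}I$. Hence $q_{t+1}$ has mean $Bq$ and covariance at most
$$\frac{2\gamma}N\|q\|^2A+\frac{3\gamma d}{kN}(q^\top Aq)I+\frac{6\gamma^2md}{kN^2}\|q\|^2I.$$
We have $\gamma/N\le\eta k/(4(mk+d^2))$, $k\le d$ and $(mk+d^2)^2\ge4mkd^2$. So each of the three coefficients is at most $\eta/d$, and the covariance is at most
$$\frac\eta d\big(\|q\|^2B^2+\|Bq\|^2I\big).$$

Let $\phi_s=\operatorname{tr}B^{2s}$ and $f_t(s)=\mathbb E\|B^sq_t\|^2$. Then $f_0(s)=\phi_s$ and
$$f_{t+1}(s)\le f_t(s+1)+\frac\eta d\big(f_t(0)\phi_{s+1}+f_t(1)\phi_s\big).$$
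Chebyshev's sum inequality gives $\phi_s\phi_t\le d\,\phi_{s+t}$. By induction, $f_t(s)\le(1+2\eta)^t\phi_{t+s}$.

Since $\mathbb E[q_L\mid q_0]=B^Lq_0$, the error in the lemma equals $f_L(0)-\phi_L$. This is at most $(e^{\zeta/2}-1)\phi_L\le\zeta\phi_L$. ∎

Let
$$\Sigma=B^{2L}/\phi_L,\qquad p_i=a_i^\top\Sigma a_i,\qquad\bar\lambda=\sum_ip_i=\operatorname{tr}(A\Sigma).$$
Let $Q$ and $Q_0$ be the matrices with columns $q^j_L/\sqrt{\phi_L}$ and $B^Lq^j_0/\sqrt{\phi_L}$. The columns of $Q_0$ are independent $\mathcal N(0,\Sigma)$. Call the stage *lucky* if all of the following hold, where $c_0=200^2$:

- **(a)** $\|Q-Q_0\|_F^2\le100\zeta k$.
- **(b)** $Q_0Q_0^\top\preceq c_0(k\Sigma+I)$.
- **(c)** The agents with $\|Q_0^\top a_i\|^2\ge kp_i/4$ have $p_i$ summing to at least $\bar\lambda/10$.

Condition (a) fails with probability at most $0.01$, by Lemma 5. The same holds for (b), because (F2) gives $\mathbb E\|(k\Sigma+I)^{-1/2}Q_0\|\le2$. The sum in (c) lies in $[0,\bar\lambda]$, and by (F1) its mean is at least $3\bar\lambda/16$. So (c) holds with probability at least $3/16-1/10$.

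Each stage is therefore lucky with conditional probability at least $1/15$. Azuma's inequality gives the bound on lucky stages used in the good event.

Our potential is $\Psi=\operatorname{tr}f(A)$, where $f(x)=x(1+x)^{2L}$. Primes denote values after the stage.

**Lemma 6.** No stage increases $\Psi$, $\|A\|$ or $\ell(U)$. On the good event, a lucky stage that starts with $\|A\|\ge1$ satisfies
$$\Psi'\le(1-\zeta)\Psi\qquad\text{or}\qquad\ell(U')\le\ell(U)-\zeta\varepsilon.$$

*Proof.* Let $\Pi=P_{U'}$, $Z=[a_1,\dots,a_m]$ and $\Omega=\operatorname{diag}(\beta_i/\beta_i')\preceq I$. Then
$$A'=\Pi^\perp Z\Omega Z^\top\Pi^\perp\preceq\Pi^\perp A\Pi^\perp.$$
Together with $U\subseteq U'$, this proves the first assertion. For the second, define
$$\Delta_1=1-\Psi'/\Psi,\qquad\Delta_2=(\ell(U)-\ell(U'))/\varepsilon,$$
$$\mathcal J=\{i:\|\Pi z_i\|\ge3\beta_i\},\qquad A_0=\sum_{i\notin\mathcal J}a_ia_i^\top.$$

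The function $f$ is increasing and convex on $[0,\infty)$, with $f(0)=0$. For $M\succeq0$ and $\|u\|\le1$, Jensen's inequality gives $f(u^\top Mu)\le u^\top f(M)u$. Let $\|K\|\le1$ and take $u=K^\top v$, with $v$ ranging over an eigenbasis of $KMK^\top$. This yields
$$\operatorname{tr}f(KMK^\top)\le\operatorname{tr}(Kf(M)K^\top).\tag{9}$$

*Progress from projection.* By (9), $\Psi'\le\operatorname{tr}(\Pi^\perp f(A))$. Since $f(A)=\phi_LA\Sigma$,
$$\operatorname{tr}(\Pi A\Sigma)\le\bar\lambda\Delta_1.\tag{10}$$

*Progress from reweighting.* For $i\in\mathcal J$, (8) gives $\beta_i'\ge\frac34\|\Pi z_i\|\ge2\beta_i$. The matrices $Z\Omega Z^\top$ and $\Omega^{1/2}Z^\top Z\Omega^{1/2}$ have the same nonzero eigenvalues. Two applications of (9) give
$$\Psi'\le\operatorname{tr}f(\Omega^{1/2}Z^\top Z\Omega^{1/2})\le\operatorname{tr}(\Omega Z^\top B^{2L}Z)=\phi_L\sum_i\frac{\beta_i}{\beta_i'}p_i.$$
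Therefore
$$\sum_{i\in\mathcal J}p_i\le2\bar\lambda\Delta_1.\tag{11}$$

*Progress in reward.* For $i\notin\mathcal J$, we have $b_i'+b_i\le2b_i+3\beta_i\le6\beta_i$. Hence $b_i'-b_i\ge\|\Pi z_i\|^2/(6\beta_i)$, and summing gives
$$\operatorname{tr}(\Pi A_0)\le6k\Delta_2.\tag{12}$$

*Combining the three bounds.* Let $\lambda=\|A\|\ge1$. The eigenvectors of $A$ with eigenvalue below $\lambda/2$ carry at most $d(3/4)^{2L}\le\zeta$ of the trace of $\Sigma$. It follows that $\bar\lambda\ge\lambda/4\ge1/4$ and, by (10),
$$\lambda\operatorname{tr}(\Pi\Sigma)\le2\bar\lambda\Delta_1+\lambda\zeta.\tag{13}$$
By (c) and (11),
$$\|A_0^{1/2}Q_0\|_F^2\ge\frac{k\bar\lambda}4\Big(\frac1{10}-2\Delta_1\Big).$$
Since $\Pi Q=Q$, we have $Q_0=\Pi Q_0+\Pi^\perp(Q_0-Q)$. Using (a), (b) and $\Pi A_0\Pi\preceq\lambda\Pi$,
$$\|A_0^{1/2}Q_0\|_F^2\le2c_0\big(k\lambda\operatorname{tr}(\Pi\Sigma)+\operatorname{tr}(\Pi A_0)\big)+200\lambda\zeta k.$$
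Insert (12) and (13), and divide by $k\bar\lambda$. The result is $1/40\le50c_0(\Delta_1+\Delta_2+\zeta)$. Since $\zeta=10^{-9}$, this forces $\max\{\Delta_1,\Delta_2\}\ge\zeta$. ∎

**Lemma 7.** A call of Grow with input $U_{\rm in}$ takes $\tilde O(D_k/\varepsilon^2)$ rounds. On the good event, its first $t$ rounds have regret at most $t\,\ell(U_{\rm in})+\tilde O(D_k/\varepsilon)$ per agent. At its end, either $\ell(U)\le\ell(U_{\rm in})-100\varepsilon$, or both of the following hold:

1. $\ell(U)\le\ell(V)+3\varepsilon$ for every $V$ with $\dim V\le k$.
2. If $\mathcal E_k\le\varepsilon$, then $\Gamma\le9\varepsilon$.

*Proof.* The calls of Solve are covered by Lemma 4, with $g=1$ and $p\lesssim k$. The power iterations take $6JLkN\lesssim D_k/\varepsilon^2$ rounds. During them, the average regret of agent $i$ per round is at most $\ell_i(U)+3\varepsilon+\alpha_i^2b_i\le\ell_i(U_{\rm in})+5\varepsilon$.

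Suppose that $\|A\|>1$ at the end. Then $\|A\|>1$ and $\Psi\ge1$ throughout. Initially $\|A\|\le k/\varepsilon^2$, so $\log\Psi=O(\Lambda^2)$. The first alternative of Lemma 6 can thus occur only $O(\Lambda^2)$ times. If the constant in $J$ is large, the other lucky stages reduce $\ell(U)$ by at least $100\varepsilon$.

Suppose instead that $\|A\|\le1$ at the end. Fix $V$ with $\dim V\le k$. Put $\bar b_i=\|P_{U+V}\theta_i\|$ and $V'=(U+V)\cap U^\perp$. Since $\dim V'\le k$, (8) gives
$$\frac1m\sum_i\frac{\bar b_i^2-b_i^2}{b_i+\varepsilon}\le\frac{5\varepsilon}{4k}\operatorname{tr}(P_{V'}A)\le\frac54\varepsilon.\tag{14}$$
We have $\|\theta_i\|\le\bar b_i+\ell_i(V)$. Treating $\bar b_i\le\varepsilon$ and $\bar b_i>\varepsilon$ separately shows that $\bar b_i-b_i\le\varepsilon+(\bar b_i^2-b_i^2)/(b_i+\varepsilon)$. Claim 1 follows.

For claim 2, let $V$ attain $\mathcal E_k$. Then
$$\|z_i\|^2\le(\bar b_i+\ell_i(V))^2-b_i^2\le2(\bar b_i^2-b_i^2)+2b_i\ell_i(V)+2\ell_i(V)^2.$$
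By (14), the average of $\|z_i\|^2/(b_i+\varepsilon)$ is at most $\frac52\varepsilon+2\mathcal E_k+2\mathcal E_k^2/\varepsilon\le\frac{13}2\varepsilon$. Finally, $\|\theta_i-w_i\|^2=\|z_i\|^2+\|P_U\theta_i-w_i\|^2$. So (7) gives $\Gamma\le\frac43\cdot\frac{13}2\varepsilon+\frac\varepsilon{12}\le9\varepsilon$. ∎

**Proof of Theorem 4.** Let $\ell^*=\min_{\dim V\le k}\ell(V)$. By Lemma 7 and induction, phase $\varepsilon$ starts with $\ell(U)\le\ell^*+6\varepsilon$. Its regret per agent, beyond $\ell^*$ per round, is thus $\tilde O(D_k/\varepsilon)$.

For $\varepsilon<1$ this is $\tilde O(\sqrt{D_kn})$, by (5). The first phase costs $\tilde O(D_k\wedge n)$, which is also $\tilde O(\sqrt{D_kn})$. Hence $\hat R\le mn\ell^*+\tilde O(m\sqrt{D_kn})$, as required. ∎

### 7.3 Auditing and adaptation

**Lemma 8.** On the good event, Audit accepts whenever $\Gamma\le9\varepsilon$. If it accepts, the anchors have average regret at most $31\varepsilon$ per round.

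*Proof.* Let $h_i=\alpha_i(\theta_i-w_i)$, so that $\sum_i\|h_i\|^2=m\kappa\Gamma$. Let $N'$ be the batch size. Given $u_i$, the variables $Y_i,Y_i'$ are independent, with mean $\langle u_i,h_i\rangle$ and variance at most $2/N'$. So the estimator is unbiased for $\Gamma$.

Since $\mathbb E\langle u_i,h_i\rangle^4\le3\|h_i\|^4/d^2$, its variance is at most
$$\frac{d^2}{m^2\kappa^2}\sum_i\Big(\frac{6\|h_i\|^4}{d^2}+\frac8{N'^2}\Big)\le6\Gamma^2+\frac{8D_0}{\kappa^2N'^2}\le8(\Gamma+\varepsilon)^2.$$
The last step uses $N'\ge D_0/\kappa^2$ and $N'\ge1/\varepsilon^2$. Therefore $|\hat\Gamma-\Gamma|\le(\Gamma+\varepsilon)/2$, which proves the first claim. Acceptance implies $\Gamma\le29\varepsilon$, and (6) gives the second. ∎

**Proof of Theorem 3.** Work on the good event. Define the *base loss* $\ell$ of a phase as its initial $\ell(U)$ if $k\ge1$. For $k=0$, define it as $\frac1m\sum_i\|\theta_i\|-\|\bar\theta\|$, which is at most $\mathcal E_0$.

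By (7), an audit has average regret at most $\ell+5\kappa$ per agent and round. For $k=0$, this uses the fact that all agents share one anchor and one amplitude. With Lemmas 4 and 7, a phase therefore lasts $\tilde O(D_{k\vee1}/\varepsilon^2)$ rounds, and its first $t$ rounds cost each agent on average at most
$$t\ell+\tilde O(1+D_k/\kappa).\tag{15}$$

Every phase has $\ell\le62\varepsilon$. This is trivial for $\varepsilon=1$. Otherwise the preceding audit accepted, and the average regret of its anchors is at least $\ell$. This bound has two consequences.

- By (15) and (5), all phases at rank $k$ together cost $\tilde O(\sqrt{D_{k\vee1}n})$ per agent. As before, the first phase is bounded by its length.
- A phase with $\mathcal E_k\le\varepsilon$ is accepted. For $k\ge1$, the loss cannot fall by $100\varepsilon$, so Lemma 7 gives $\Gamma\le9\varepsilon$. For $k=0$, (7) gives $\Gamma\le\mathcal E_0^2/\varepsilon+\kappa/12\le2\varepsilon$.

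In particular, rank $d\wedge m$ is never rejected. Let $K$ be the last rank started.

If $K=0$, then $\hat R/m\lesssim\sqrt{D_1n}$, which proves the bound for every $k\ge1$. Also, (15) and (5) give $\hat R/m\lesssim1+\sqrt{D_0n}+n\mathcal E_0$, which proves it for $k=0$.

If $K\ge1$, let $K'$ be the preceding rank and put $D=D_{K'\vee1}$. Since $D_K\le4D$, we have $\hat R/m\lesssim\sqrt{Dn}$. Rank $K'$ was rejected in a completed phase, so $\mathcal E_{K'}>\varepsilon\ge\sqrt{D/n}$. Thus $\sqrt{Dn}\le n\mathcal E_k$ for $k\le K'$, and $\sqrt{Dn}\le\sqrt{D_kn}$ for $k>K'$. This proves the bound for every $k$. ∎

### 7.4 Proof of Theorem 1

The lower bounds are Theorem 2. For the upper bounds we may assume $mn\ge d^2$, since every policy has regret $O(mn)$.

Divide all rewards by $s_0=\sqrt{8\log(2m^3n^2)}$. The scaled parameters lie in $\mathcal B$ except with probability $(mn)^{-2}$. By Cauchy–Schwarz, that exception contributes $O(1)$ to the regret. Scaling costs only a logarithmic factor, so we suppress it below.

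Let $\mu$ be the population mean. For $k\ge1$, define
$$\delta_i=\|P_{V_k}^\perp(\theta_i-\mu)\|,\qquad g_i=\min\{\delta_i,\ \delta_i^2/\|P_{V_k}\theta_i\|\},$$
with $g_i=\delta_i$ if the denominator vanishes. We claim that
$$\mathbb Eg_i^2\le12\tau_k^2.\tag{16}$$
The bound $\mathbb E\delta_i^2\le T_k$ proves this for $\mathcal P$. It also proves it for $\mathcal G$ when $T_k\ge T_0/2$.

In the remaining case, $\delta_i$ is independent of $Y=P_{V_k}\theta_i$. The Gaussian Laplace transform and concavity of the logarithm give
$$\mathbb E\|Y\|^{-2}\le\int_0^\infty\prod_{j\le k}(1+2t\lambda_j)^{-1/2}dt\le\int_0^\infty(1+2t\lambda_1)^{-\frac{T_0-T_k}{2\lambda_1}}dt=\frac1{T_0-T_k-2\lambda_1}\le\frac4{T_0}.$$
By (F1), $\mathbb E\delta_i^4\le3T_k^2$, and (16) follows.

**Unknown covariance.** We have $\ell_i(V_k+\mathbb R\mu)\le g_i$. So $\mathbb E\,\mathcal E_{k'}=O(\tau_k)$ for $k'=\min\{k+1,d,m\}$, and $k'\le2(k\wedge m)$. Also $\mathbb E\,\mathcal E_0\le\sqrt{T_0}=\tau_0$. Taking expectations in Theorem 3 gives regret $\tilde O(\Phi^{\rm un})$, whatever the eigenvectors are. CP-PI uses only averages, pairwise distances and linear algebra, so it runs in time polynomial in $d,m,n$.

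**Known covariance.** Let $k$ attain the minimum in $\Phi^{\rm kn}$. If $k=0$, use CP-PI. Otherwise put $D=k^2+d^2/m$ and $\varepsilon_0=\tau_k+\sqrt{D/n}$. We may assume $\varepsilon_0\le1$.

Start with $U=V_k$. For $\varepsilon=1,\frac12,\dots$, while $\varepsilon\ge\varepsilon_0$, do the following.

1. Each agent computes $w_i=\text{Solve}(\{i\},U,\varepsilon)$ and sets $\alpha_i^2=\varepsilon/(\|w_i\|+\varepsilon)$.
2. With anchor $\operatorname{dir}(w_i)$, it scans $\mathbb R^d$ a total of $\lceil d^2/(m\varepsilon^2)\rceil$ times. Let $\hat z_i$ be the average, projected onto $V_k^\perp$.
3. Set $v=\sum_i\alpha_i\hat z_i/\sum_i\alpha_i^2$ and $U\leftarrow V_k+\mathbb Rv$.

Afterwards each agent calls Solve once more, at the last accuracy used, and plays the resulting anchor until round $n$.

We restrict expectations to the event that all earlier robust estimates succeeded. Its complement contributes $\tilde O(1)$ to the regret. The conditional mean of $v$ minimizes $u\mapsto\sum_i\alpha_i^2\|P_{V_k}^\perp\theta_i-u\|^2$, and the total variance of $v$ is at most $3m\varepsilon^2/\sum_i\alpha_i^2$. Compare with $u=P_{V_k}^\perp\mu$, and use $\|w_i\|+\varepsilon\ge\frac34(\|P_{V_k}\theta_i\|+\varepsilon)$. This gives
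$$\mathbb E\frac1m\sum_i\frac{\|P_{V_k}^\perp\theta_i-v\|^2}{\|w_i\|+\varepsilon}\le3\varepsilon+\frac43\,\mathbb E\Big[g_1+\frac{g_1^2}\varepsilon\Big]=O(\varepsilon),$$
where the last step uses (16) and $\tau_k\le\varepsilon$.

The new subspace satisfies $\ell_i(U)\le\varepsilon+2\|P_{V_k}^\perp\theta_i-v\|^2/(\|\theta_i\|+\varepsilon)$. By (7), $\|w_i\|+\varepsilon\le\frac54(\|\theta_i\|+\varepsilon)$. Hence $\mathbb E\,\ell(U)=O(\varepsilon)$.

Each phase lasts $\tilde O(D/\varepsilon^2)$ rounds, so it costs $\tilde O(D/\varepsilon)$ per agent in expectation. The final rounds cost $O(n\varepsilon_0)$ per agent. The total is $\tilde O(m\sqrt{Dn}+mn\tau_k)=\tilde O(\Phi^{\rm kn})$. ∎

## 8 Conclusion

On the unit ball, the spectrum of the population covariance determines the minimax benefit of collaboration. Not knowing the eigenvalues costs only logarithmic factors. Not knowing the eigenvectors can cost a factor $\tilde\Theta(d^{1/3})$, and never more.

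Three questions remain open. Our algorithm relies on the geometry of the ball, and we do not claim the same rates for general action sets. The exact Gaussian class is not characterized when one direction carries more than an eighth of the variance, although the upper bounds for $\mathcal P(C)$ still apply. Finally, the constants and logarithmic factors in CP-PI are large, and a practical version would need to reduce them.
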